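\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Occasional Scouting Makes Tempered Thompson Sampling\\ Nearly Minimax in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\alpha$-TS, the version of Thompson Sampling that draws from a fractional posterior, in generalized linear bandits with general priors and rewards. The regret bound of Jaiswal, Pati, Bhattacharya and Mallick for this algorithm rests on a finite-sample Bernstein--von Mises theorem and contains a factor exponential in $\alpha d$. This forces $\alpha\approx 1/d$ and leads to regret $O(d^{3/2}\sqrt T\log T)$. We remove both the factor and the Bernstein--von Mises conditions by giving one round in $k$ to a scouting routine and leaving the other rounds unchanged. For any fixed $\alpha\in(0,1)$ and $k$, the regret becomes $O(d\sqrt T\log T)$ on every compact action set, with no differentiability of the link or the likelihood. For exponential and linear sub-Gaussian families, a vanishing fraction of scouting rounds suffices. In general the bound is $\widetilde O(d\sqrt{kT})$, and we prove a lower bound of order $d\sqrt{kT}$ for every temperature and every scouting rule. Run alone, the scout has regret $O(d\sqrt T\log(2d))$. It uses only one-dimensional $\alpha$-posteriors and, in expectation, $O(d\log^2(2dT))$ linear optimizations.
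\end{abstract}

\noindent\textbf{Keywords:} Thompson sampling, fractional posteriors, generalized linear bandits, minimax regret, posterior contraction, linear optimization oracle

\section{Introduction}
In a bandit problem~\cite{robbins}, a learner repeatedly picks an action and sees the reward of that action alone, so each choice affects both what it earns and what it learns. We study the generalized linear case. Actions lie in a fixed compact set $\cA\subset\R^d$, and the mean reward of $a$ is $g(a^\top\theta_0)$ for a known link $g$ and an unknown $\theta_0$. Performance is measured by the regret over $T$ rounds, which in the worst case is at least of order $d\sqrt T$~\cite{dani}.

Optimistic algorithms reach this rate up to logarithms~\cite{dani,filippi,abbasi}, but they optimize jointly over actions and parameters, which can be intractable. Thompson Sampling (TS)~\cite{thompson} needs only a posterior draw and a linear optimization over $\cA$. Its standard frequentist analyses~\cite{agrawal,abeille17} enlarge the sampling variance by a factor of order $d$, and as a result give regret $\widetilde O(d^{3/2}\sqrt T)$.

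Jaiswal, Pati, Bhattacharya and Mallick~\cite{jpbm} view this enlargement as tempering. Their algorithm, $\alpha$-TS, raises the likelihood to a power $\alpha\in(0,1)$. For general priors and rewards, their main theorem has the form
\begin{equation}\label{eq:source}
\E[\Reg(T)]\ \lesssim\ \bar p_0^{\,-1/2}\Big(d\log T\sum_{t=1}^T t\epsilon_t^2\Big)^{1/2}.
\end{equation}
Here $\epsilon_t$ is the contraction rate of the posterior, and $\bar p_0$ is a lower bound on the probability of an optimistic draw. They obtain $\bar p_0$ from a finite-sample Bernstein--von Mises (BvM) theorem, which requires a twice differentiable likelihood with exponential moments. Without $\bar p_0$, the bound would be nearly minimax at any fixed temperature. However, $\bar p_0$ decays exponentially in $\alpha d$, and the best choice $\alpha=1/d$ gives $O(d^{3/2}\sqrt T\log T)$.

We show that $\bar p_0$ and the BvM conditions can both be dropped if one round in $k$ is reserved for a routine that we call the \emph{scout}. In all other rounds the learner runs $\alpha$-TS as before, with its own prior and the exact $\alpha$-posterior of all the data. Theorem~\ref{thm:main} gives
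\[
\E[\Reg(T)]\ \lesssim\ \Big(d\log T\sum_{t=1}^T t\epsilon_t^2\Big)^{1/2}+\sqrt k\sum_{t=1}^T\epsilon_t+d\sqrt{kT}\log(2d)
\]
for every fixed $\alpha\in(0,1)$. With the usual parametric rate and fixed $k$, this is $O(d\sqrt T\log T)$, smaller than the bound of~\cite{jpbm} by a factor $\sqrt d$. For the two reward families treated there, a fraction $1/\log T$ of scouting rounds is enough. Proposition~\ref{prop:lower} shows that scouting cannot be omitted under our assumptions, and that the order $d\sqrt{kT}$ cannot be improved by any scouting rule.

The closest result is due to Gopalan~\cite{gopalan}, who obtains $O(d\sqrt T)$ regret for \emph{linear} bandits with sub-Gaussian noise using one linear optimization per round. His algorithms freeze the centre of a Gaussian sampling distribution within each stage, and the analysis compares the least-squares error with the Gaussian perturbation. The scout also freezes its centre and compares error with perturbation. The obstacle in our setting is bias. With a nonlinear link, an estimate of $a^\top\theta_0$ can have a bias as large as its standard deviation, and $d$ such biases can add up to cost a factor $\sqrt d$. For nonlinear links and general action sets, we know of no published bound below $d^{3/2}\sqrt T$ for a sampling algorithm that accesses $\cA$ only through polynomially many linear optimizations.

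Our analysis uses first-order contraction only. Randomizing the sample size turns the bias of an $\alpha$-posterior draw into heavy-tailed noise. Perturbations with matching tails then let us find $2d$ informative actions, and a backtracking rule repairs occasional failures. This gives the bound for the scout (Theorem~\ref{thm:scout}). Finally, contraction on the scout's actions forces $\alpha$-TS to do nearly as well as the scout, whether or not its draws are optimistic.

\section{Literature review}
Gaussian sampling for generalized linear bandits is analysed in~\cite{abeille17,kveton}. Perneczky, Abeille and Janz~\cite{perneczky} prove a $\widetilde O(d^{3/2}\sqrt T)$ bound after a warm-up. Their leading constant scales with the reward variance of the best action, a refinement we do not pursue. Abeille, Janz and Pike-Burke~\cite{abeille25} avoid inflation in linear bandits with smooth, strongly convex action sets. Feel-Good TS~\cite{zhang22} attains $\widetilde O(d\sqrt T)$ by tilting the posterior with the optimal value, which changes the sampling problem. Hamidi and Bayati~\cite{hamidi} and Zhang~\cite{zhang22} show that TS can be trapped at an uninformative action, and our lower bound uses the same kind of trap. Xu and Li~\cite{xu} obtain logarithmic regret in linear contextual bandits whose noise has a known tight bound.

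Several of our tools are borrowed. Comparing a greedy learner with a second source of data is the idea behind hybrid reinforcement learning~\cite{song}. The contraction arguments follow~\cite{zhang06,bpy,ih}, and randomized multilevel debiasing follows Rhee and Glynn~\cite{rhee}. Our perturbations have the perturbed-history form of~\cite{kveton}. Determinant-increasing exchanges appear in~\cite{fedorov,awerbuch}, and Zhu et al.~\cite{zhu} combine them with weights based on estimated gaps. The initial basis is built as in~\cite{kumar}, and backtracking comes from noisy search~\cite{feige}.

\section{Problem setup}
Write $[n]=\{1,\dots,n\}$ and $\|x\|_V=(x^\top Vx)^{1/2}$. In round $t$ the learner chooses $a_t\in\cA$. Given the past and $a_t$, the reward $r_t$ has law $P_{a_t^\top\theta_0}$, where $\theta_0\in\Theta\subseteq\R^d$ is fixed. The family $\{P_u:u\in\cU\}$ is known and has jointly measurable densities $p_u$ and means $g(u)$. The interval $\cU$ contains $a^\top\theta$ for all $a\in\cA$ and $\theta\in\Theta$. Both examples in~\cite{jpbm} have this form.

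Let $J(\theta)=\max_{a\in\cA}a^\top\theta$. The learner has an oracle that returns a measurable maximizer $a(\theta)$. Put $\Delta_\theta(a)=J(\theta)-a^\top\theta$ and $\Delta=\Delta_{\theta_0}$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\big[g(J(\theta_0))-g(a_t^\top\theta_0)\big].
\]
We use the R\'enyi divergence $D_\alpha(P_v\|P_u)=\frac1{\alpha-1}\log\int p_v^\alpha p_u^{1-\alpha}$ and the squared Hellinger distance $H^2(P_u,P_v)=\int(\sqrt{p_u}-\sqrt{p_v})^2$. Throughout, $S>0$ is a known bound on $|a^\top\theta_0|$, and $[-S,S]\subseteq\cU$.

\subsection{$\alpha$-Thompson Sampling with scouting}
For a prior $\Pi$ on $\Theta$, the $\alpha$-posterior before round $t$ is
\[
\Pi_{t,\alpha}(d\theta)\ \propto\ \prod_{s<t}p_{a_s^\top\theta}(r_s)^\alpha\;\Pi(d\theta).
\]
Algorithm~\ref{alg:ts} takes a deterministic set $\cT$ of scouting rounds. If $\cT$ is empty, it is the algorithm of~\cite{jpbm}. The posterior uses every observation, while the scout uses only its own.

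\begin{algorithm}[ht]
\caption{$\alpha$-TS with scouting}\label{alg:ts}
For $t=1,2,\dots$:
\begin{itemize}
\item If $t\in\cT$, play the next action requested by Algorithm~\ref{alg:scout} and pass the reward to it.
\item Otherwise, draw $\theta_t\sim\Pi_{t,\alpha}$ and play $a_t=a(\theta_t)$.
\end{itemize}
\end{algorithm}

\subsection{The scout}
The scout measures one action at a time, using rules of the following kind. Lemma~\ref{lem:probe} builds such rules from $\alpha$-posterior draws.

\begin{definition}[Probes]\label{def:probe}
A \emph{probe family} with exponent $\beta\in[1,2]$ and constant $\Lambda\ge S$ provides, for each precision $0<\sigma\le S/\sqrt d$, a rule that plays a given action repeatedly and returns a number $y$. It also provides the law of an \emph{envelope} $\zeta\ge1$ with $\E\zeta^2\le2$. Whenever the rewards have law $P_u$ with $|u|\le S$, the expected number of plays is at most $(\Lambda/\sigma)^\beta$, and
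\[
|\E y-u|\le\sigma/\sqrt d,\qquad \Prob(|y-u|>\sigma x)\le\Prob(\zeta>x)\quad\text{for all }x\ge0.
\]
\end{definition}

We have not optimized numerical constants. Let $\gamma=160$ and $K=2^{17}$, and for $j\ge0$ set
\[
\delta_j=5S2^{-j},\qquad\sigma_j=\frac{\delta_j}{K\sqrt d},\qquad n_j=(\Lambda/\sigma_j)^\beta,\qquad M_j=2^{16}d\lceil\log_2(6d)+2j\rceil.
\]
The scout keeps a stack of \emph{nodes} $(\vartheta,j)$, where $\vartheta$ estimates $\theta_0$ and $j$ is the depth. A node defines a weight, a norm and a precision:
\[
w(a)=\delta_j+\Delta_\vartheta(a),\qquad |v|_w=\max_{a\in\cA}\frac{|a^\top v|}{w(a)},\qquad\sigma(a)=\sigma_{i(a)},
\]
where $i(a)=\min\{i\ge0:\delta_i\le w(a)\}\le j$. Actions that look worse are thus measured less precisely. For $\rho>0$, the definitions give
\begin{equation}\label{eq:test}
|v|_w\le\rho\quad\Longleftrightarrow\quad\max\{J(\vartheta+v/\rho),\,J(\vartheta-v/\rho)\}\le J(\vartheta)+\delta_j,
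\end{equation}
so the last step of Algorithm~\ref{alg:scout} takes two oracle calls. The scout does not need to know $T$.

\begin{algorithm}[ht]
\caption{The scout}\label{alg:scout}
For $l=1,\dots,d$, take a unit vector $v_l$ orthogonal to $b_1,\dots,b_{l-1}$, and let $b_l$ maximize $|a^\top v_l|$ over $\cA$. Play each $b_l$ once. Put the root $(0,0)$ on the stack. Then repeat the following \emph{epoch}, in which $(\vartheta,j)$ is the top node.
\begin{enumerate}
\item \emph{Design.} For a list of actions $z_l$, write $x_l=z_l/\sigma(z_l)$ and $G=\sum_lx_lx_l^\top$. Start from the list of length $2d$ that contains each $b_l$ twice. Draw $M$ uniformly from $\{0,\dots,M_j-1\}$ and do the following $M$ times.
\begin{enumerate}
\item Draw independent uniform signs $\chi_l$ and envelopes $\zeta_l$ for the precisions $\sigma(z_l)$. Set $v=\gamma G^{-1}\sum_l\chi_l\zeta_lx_l$ and $a=a(\vartheta+v)$.
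\item If $\|a\|_{G^{-1}}^2\ge3\sigma(a)^2$, make an \emph{exchange}: append $a$, update $G$, delete an entry with the smallest $\|x_l\|_{G^{-1}}$, and update $G$ again.
\end{enumerate}
\item \emph{Measure.} Probe each $z_l$ at precision $\sigma(z_l)$, with fresh rewards and randomness, to get $y_l$. Set $\hat\theta=G^{-1}\sum_lx_ly_l/\sigma(z_l)$.
\item \emph{Exploit.} Play $a(\vartheta)$ for $\lceil dn_j\rceil$ rounds.
\item \emph{Move.} If $|\hat\theta-\vartheta|_w\le1/4$, push $(\hat\theta,j+1)$. Otherwise pop the top node, unless it is the root.
\end{enumerate}
\end{algorithm}

\section{Assumptions}
The first two conditions concern the decision problem.

\begin{assumption}[Action space]\label{ass:action}
The set $\cA$ is compact and spans $\R^d$, and $|a^\top\theta_0|\le S$ for all $a\in\cA$.
\end{assumption}

\begin{assumption}[Link function]\label{ass:link}
On $[-S,S]$, the link $g$ is nondecreasing and $C_g$-Lipschitz.
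\end{assumption}

Together they give $\Reg(T)\le C_g\sum_t\Delta(a_t)$ and $\Delta\le2S$. The next condition ties statistical distance to distance between indices.

\begin{assumption}[Divergences]\label{ass:div}
There are known $\beta\in[1,2]$ and $c_1,c_2>0$ such that, for every $u\in[-S,S]$,
\[
D_\alpha(P_v\|P_u)\ge c_1|u-v|^\beta\quad(v\in\cU),\qquad H^2(P_u,P_v)\le c_2|u-v|^\beta\quad(|v|\le S).
\]
\end{assumption}

The main case is $\beta=2$. The first inequality is then the R\'enyi condition of~\cite{jpbm}. The second is weaker than the quadratic bound on $D_2$ used there to verify prior thickness in both examples. Smaller exponents arise from densities with jumps or singularities~\cite{ih}.

\begin{assumption}[Prior thickness]\label{ass:prior}
For each $t\le T$ there is $\epsilon_t>0$ with $t\epsilon_t^2\ge1$ and $\Pi(\cB_t)\ge e^{-t\epsilon_t^2}$, where
\[
\cB_t=\Big\{\theta:\ \sup_{a\in\cA}\KL(P_{a^\top\theta_0}\|P_{a^\top\theta})\le\epsilon_t^2\Big\}.
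\]
\end{assumption}

This is the thickness condition of~\cite{jpbm}, with $\epsilon_t$ rescaled, $D_2$ replaced by the smaller Kullback--Leibler divergence, and the neighbourhood taken uniformly over actions, as it is in their examples. We use neither their moment and curvature conditions on the likelihood nor their tail and density conditions on the prior. We do require $S$ and the constants of Assumption~\ref{ass:div} to be known.

Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha,\beta,S,c_1,c_2$ and may change from line to line.

\section{Lower Bound for $\alpha$-TS}
We first determine how much scouting is necessary. The obstruction already appears with Gaussian rewards, which satisfy Assumption~\ref{ass:div} with $\beta=2$, $c_1=\alpha/2$ and $c_2=1/4$.

\begin{proposition}[Scouting--regret lower bound]\label{prop:lower}
There are absolute constants $c,C>0$ with the following property. Let $d,T\ge2$, $0\le N\le T/2$ and $P_u=\mathcal N(u,1)$. There are an action set and a Gaussian prior such that, for every $\alpha\in(0,1]$, every $\cT$ with $|\cT\cap[T]|\le N$, and every rule for choosing the actions in the rounds of $\cT$, some $\theta_0$ satisfies Assumptions~\ref{ass:action} and~\ref{ass:prior} with $S=5$ and $t\epsilon_t^2=Cd\log T$, and
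\[
\E[\Reg(T)]\ \ge\ c\,T\min\{1,\ d/\sqrt N\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. If $N$ is of order $T/k$ and $T\ge kd^2$, the bound has order $d\sqrt{kT}$. For $N=0$ the minimum is read as $1$, so prior thickness alone gives no guarantee for unassisted $\alpha$-TS at any temperature. The prior in the construction depends on $N$ and $T$ and is supported on a hyperplane. The proposition therefore limits what can be proved under our assumptions, and it does not say that every prior needs scouting.

\section{Frequentist Regret Bound}
Our main result matches this lower bound up to logarithms.

\begin{theorem}[General regret bound]\label{thm:main}
Fix $\alpha\in(0,1)$ and let Assumptions~\ref{ass:action}--\ref{ass:prior} hold with $\beta=2$. Suppose that $|\cT\cap[t]|\ge t/k$ for all $t\le T$. If the scout uses a probe family with exponent $2$ and constant $\Lambda$, then Algorithm~\ref{alg:ts} satisfies
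\[
\E[\Reg(T)]\le C\,C_g\bigg[\Big(d\log(eT)\sum_{t=1}^Tt\epsilon_t^2\Big)^{1/2}+\sqrt k\sum_{t=1}^T\epsilon_t+\Lambda d\sqrt{kT}\bigg].
\]
Under these assumptions one can always take $\Lambda\le C\log(2d)$.
\end{theorem}

The first term is~\eqref{eq:source} without $\bar p_0^{\,-1/2}$, so there is no longer a reason to shrink $\alpha$ as $d$ grows. Suppose that $T\ge2$ and $t\epsilon_t^2=O(d\log(2dt))$. For $T\le d^2$ the regret is trivially $O(d\sqrt T)$, and for larger $T$ we have $\log(2dT)=O(\log T)$. In both cases,
\begin{equation}\label{eq:rate}
\E[\Reg(T)]=O\Big(d\sqrt T\log T+\sqrt{kdT\log T}+\Lambda d\sqrt{kT}\Big).
\end{equation}
The same two cases show that the regret is $O(d\sqrt T\log T)$ for fixed $k$ and $\Lambda=O(\log(2d))$.

The worst-case guarantee comes from the scout, and Theorem~\ref{thm:main} measures how much of the horizon can be left to $\alpha$-TS without losing it. When every round is a scouting round, the factor $\log T$ also disappears.

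\begin{theorem}[Regret of the scout]\label{thm:scout}
Let Assumption~\ref{ass:action} hold, and run Algorithm~\ref{alg:scout} with a probe family of exponent $\beta$ and constant $\Lambda$. For all $T\ge1$, with $C_\beta$ depending only on $\beta$,
\[
\E\sum_{t=1}^T\Delta(a_t)\le C_\beta\Lambda\cdot
\begin{cases}d^{1/2+1/\beta}\,T^{1-1/\beta},&1<\beta\le2,\\ d^{3/2}\log(2T),&\beta=1.\end{cases}
\]
The expected number of oracle calls in these rounds is $O(d\log^2(2dT))$. Under Assumption~\ref{ass:div} one can take $\Lambda\le C\log(2d)$ if $\beta=2$, and $\Lambda\le C$ if $\beta<2$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Let $t\notin\cT$, $e_t=\theta_t-\theta_0$ and $n=|\cT\cap[t]|$. Since $a_t$ is greedy for $\theta_t$, every earlier action satisfies $\Delta(a_t)\le\Delta(a_s)-a_s^\top e_t+a_t^\top e_t$. Average this over the scouting rounds and use $\Delta\le2S$ to get
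\begin{equation}\label{eq:decomp}
\Delta(a_t)\le\underbrace{\frac1n\sum_{s\in\cT\cap[t]}\Delta(a_s)}_{\rm(I)}+\underbrace{\frac1n\sum_{s\in\cT\cap[t]}|a_s^\top e_t|}_{\rm(II)}+\underbrace{\min\{2S,|a_t^\top e_t|\}}_{\rm(III)}.
\end{equation}
Theorem~\ref{thm:scout} controls (I), contraction controls (II), and contraction with an elliptical potential argument controls (III). The optimal action enters only through (I), which is why no probability of optimism appears.

For Theorem~\ref{thm:scout}, each exchange doubles $\det G$, so after a random number of steps another exchange is unlikely. This implies that the perturbation $v$ is usually small in $|\cdot|_w$. The probes are nearly unbiased and their errors are dominated by the envelopes, so $\hat\theta-\theta_0$ is usually small in the same norm. This holds whether or not $\vartheta$ is a good estimate, which allows the stack to recover from errors. Appendix~\ref{app:main} contains the full proofs.

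\subsection{First-order properties of the $\alpha$-posterior}
The first lemma applies to the posterior given adaptively collected data.

\begin{lemma}[Contraction]\label{lem:contract}
Under Assumptions~\ref{ass:action}, \ref{ass:div} and~\ref{ass:prior} with $\beta=2$, for any policy and any $t\le T$, a draw $\theta_t\sim\Pi_{t,\alpha}$ satisfies
\[
\E\sum_{s<t}\big(a_s^\top(\theta_t-\theta_0)\big)^2\le\frac{2t\epsilon_t^2}{c_1(1-\alpha)}.
\]
\end{lemma}

For a single action we need a rate without logarithms. Given $n$ independent rewards from $P_u$, let $Y_n$ be a draw from the $\alpha$-posterior of the index under the uniform prior on $[-S,S]$.

\begin{lemma}[Contraction for one action]\label{lem:one}
Under Assumption~\ref{ass:div}, for all $n\ge1$ and $|u|\le S$, the variable $n^{1/\beta}|Y_n-u|$ is stochastically dominated by $W=C(1+E)$, where $E$ is standard exponential.
\end{lemma}

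This lemma allows the bias of $Y_n$ to be as large as its spread. The next one reduces the bias by a factor $\sqrt d$, and it takes the place of second-order theory in our analysis.

\begin{lemma}[Debiasing]\label{lem:probe}
Under Assumption~\ref{ass:div} there is a probe family with exponent $\beta$ in which each output is a linear combination of at most three draws of the form $Y_n$. Its constant satisfies $\Lambda\le C\log(2d)$ if $\beta=2$, and $\Lambda\le C$ if $\beta<2$.
\end{lemma}

\section{Examples}
In the two corollaries below, Assumption~\ref{ass:action} holds, $\|a\|\le1$ on $\cA$, and the prior satisfies
\begin{equation}\label{eq:prior}
\Pi(\|\theta-\theta_0\|\le\rho)\ge\big(\rho/(2d)\big)^{C_\pi d}\qquad(0<\rho\le1).
\end{equation}
This holds with an absolute $C_\pi$ for the standard Gaussian prior if $\|\theta_0\|\le\sqrt d$, and for the uniform prior on the unit ball if $\|\theta_0\|\le1$. Implied constants may depend on $\alpha$, $S$, $C_\pi$ and the reward family, but not on $d$, $k$ or $T\ge2$. The \emph{sparse schedule} is defined by $|\cT\cap[t]|=\lceil t/\log(et)\rceil$ for all $t$. It has density zero and satisfies the condition of Theorem~\ref{thm:main} with $k=\log(eT)$.

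\subsection{Exponential family}
\begin{definition}[Exponential]\label{def:exp}
The densities are $p_u(r)=e^{ru-A(u)}$ with respect to a base measure, and $g=A'$. The interval $\cU$ lies in the interior of the natural parameter space, and $0<m\le A''\le C_g$ on $\cU$.
\end{definition}
With $\cU$ compact, this includes logistic and Poisson rewards.

\begin{corollary}\label{cor:exp}
For the family of Definition~\ref{def:exp} and any fixed $\alpha\in(0,1)$, there are probes for which~\eqref{eq:rate} holds with $\Lambda=O(1)$. In particular, the sparse schedule gives $\E[\Reg(T)]=O(d\sqrt T\log T)$.
\end{corollary}

\subsection{Sub-Gaussian family}
\begin{definition}[Sub-Gaussian]\label{def:sg}
The law $P_u$ is that of $g(u)+\eta$, where $\eta$ has a density and $\E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. The link is increasing, with $m|u-v|\le|g(u)-g(v)|\le C_g|u-v|$ on $\cU$ for some $m>0$. Moreover, $\KL(P_u\|P_v)\le\tilde C(u-v)^2$ for $|u-v|\le1$.
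\end{definition}

\begin{corollary}\label{cor:sg}
For the family of Definition~\ref{def:sg} and any fixed $\alpha\in(0,1)$ and $k$, we have $\E[\Reg(T)]=O(d\sqrt T\log T)$, where this constant also depends on $k$. If $g$ has a Lipschitz derivative, as in the linear model, there are probes for which~\eqref{eq:rate} holds with $\Lambda=O(1)$, and the sparse schedule gives the same rate.
\end{corollary}

The first statement covers links with kinks, such as the leaky ReLU, for which the log-likelihood is not differentiable. The scout also applies when the Kullback--Leibler divergence is infinite. For example, let $g(u)=u$ and let $\eta$ be uniform on $[-1,1]$. Then $\int p_v^\alpha p_u^{1-\alpha}=(1-|u-v|/2)_+$ for every $\alpha\in(0,1)$. Hence Assumption~\ref{ass:div} holds with $\beta=1$, and the scout alone has regret $O(d^{3/2}\log T)$.

\section{Conclusion}
With a small share of scouting rounds, $\alpha$-TS is nearly minimax at every fixed temperature, and first-order contraction is enough to prove it. The rate improves from $d^{3/2}\sqrt T\log T$ to $d\sqrt T\log T$, while the action set is still accessed only through linear optimization. With one scouting round in $k$, the worst-case regret under our assumptions has order $\min\{T,d\sqrt{kT}\}$ up to logarithms.

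\textbf{Future directions.} We do not know whether the factor $\log(2d)$ is necessary for nonsmooth models. For $\beta<2$, our faster rates are proved only for the scout and not for the $\alpha$-TS rounds. The analysis needs a fixed action set, and its numerical constants are too large for direct practical use.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{abeille25} M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). \emph{ALT}, 2025.
\bibitem{abeille17} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
\bibitem{agrawal} S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74, 2008.
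\bibitem{bpy} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.}, 47, 2019.
\bibitem{dani} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem{fedorov} V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem{filippi} S. Filippi, O. Capp\'e, A. Garivier and C. Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.
\bibitem{gopalan} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem{hamidi} N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
\bibitem{ih} I. Ibragimov and R. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
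\bibitem{jpbm} P. Jaiswal, D. Pati, A. Bhattacharya and B. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.
\bibitem{kumar} P. Kumar and E. A. Y{\i}ld{\i}r{\i}m. Minimum-volume enclosing ellipsoids and core sets. \emph{J. Optim. Theory Appl.}, 126, 2005.
\bibitem{kveton} B. Kveton, M. Zaheer, C. Szepesv\'ari, L. Li, M. Ghavamzadeh and C. Boutilier. Randomized exploration in generalized linear bandits. \emph{AISTATS}, 2020.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{perneczky} T. Perneczky, M. Abeille and D. Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.
\bibitem{rhee} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem{robbins} H. Robbins. Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.}, 58, 1952.
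\bibitem{song} Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy and W. Sun. Hybrid RL: using both offline and online data can make RL efficient. \emph{ICLR}, 2023.
\bibitem{thompson} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem{xu} H. Xu and Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022.
\bibitem{zhang06} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
\bibitem{zhang22} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871.
\bibitem{zhu} Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. \emph{ICML}, 2022.
\end{thebibliography}

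\appendix
\section{Table of Notation}
\begin{center}
\begin{tabular}{ll}
$J(\theta)$, $a(\theta)$, $\Delta_\theta(a)$ & optimal index, greedy action and gap under $\theta$\\
$\cT$, $k$ & scouting rounds; at least $t/k$ of the first $t$ rounds are in $\cT$\\
$\epsilon_t$ & contraction rate in Assumption~\ref{ass:prior}\\
$\beta$, $\Lambda$, $\zeta$ & exponent, constant and envelope of a probe family\\
$(\vartheta,j)$, $w$, $|\cdot|_w$ & a node, its weight and its norm\\
$\delta_j$, $\sigma_j$, $n_j$ & tolerance, precision and probe cost at depth $j$\\
$G$, $V_t$ & design matrix of an epoch; $V_t=\sum_{s<t}a_sa_s^\top$
\end{tabular}
\end{center}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $d'=d-1$ and set
\[
R=\min\Big\{1,\frac{d'}{64\sqrt N}\Big\},\qquad\mu=\frac R{\sqrt{d'}},\qquad\tau=\frac{R}{8\big(\sqrt{d'}+\sqrt{2\log(64T)}\big)}\le\mu.
\]
Take $\cA=\{0\}\cup\{(x,1):x\in\R^{d'},\ \|x\|=1\}$. Parameters have the form $\theta=(\phi,-R/4)$, and the prior is $\phi\sim\mathcal N(0,\tau^2I)$. Whenever $\|\phi\|<R/4$, the unique greedy action is $0$.

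Let $\mathcal E=\{\phi:R/2\le\|\phi\|\le4R\}$. If $\phi_0\in\mathcal E$, then $|a^\top\theta_0|\le5$ on $\cA$ and $\Delta(0)\ge R/4$.

\emph{Prior thickness.} Fix $\phi_0\in\mathcal E$, and let $D$ be the centred ball of radius $\tau\sqrt{2d'/T}$. On $\phi_0+D$, the divergence in Assumption~\ref{ass:prior} is at most $\tau^2d'/T\le1/T$. By symmetry of $D$, scaling, and Markov's inequality,
\[
\Pi(\phi_0+D)\ge e^{-\|\phi_0\|^2/(2\tau^2)}\,\Pi(D)\ge e^{-8R^2/\tau^2}\,T^{-d'/2}\,\Pi(\sqrt TD)\ge\tfrac12e^{-8R^2/\tau^2}T^{-d'/2}.
\]
Since $R^2/\tau^2=O(d+\log T)$, Assumption~\ref{ass:prior} holds with $t\epsilon_t^2=Cd\log T$.

\emph{The trap.} Draw $\phi_0\sim\mathcal N(0,\mu^2I)$. The Paley--Zygmund and Markov inequalities give $\Prob(\phi_0\in\mathcal E)\ge3/16-1/16=1/8$. Consider an auxiliary process that draws $\theta_t=(\phi_t,-R/4)$ in each round outside $\cT$, but always plays $0$ in those rounds. We couple it with the real process so that the two agree until some draw has $\|\phi_t\|\ge R/4$.

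In the auxiliary process, let $x_s$ consist of the first $d'$ coordinates of $a_s$. Put $W_t=\sum_{s<t}x_sx_s^\top$ and $z_t=\sum_{s<t}x_s(r_s+R/4)$, and note that $\operatorname{tr}W_T\le N$. The mean of the $\alpha$-posterior and the true conditional mean of $\phi_0$ are, respectively,
\[
\hat\phi_t=\big(W_t+(\alpha\tau^2)^{-1}I\big)^{-1}z_t,\qquad\bar\phi_t=\big(W_t+\mu^{-2}I\big)^{-1}z_t.
\]
Since $\alpha\tau^2\le\mu^2$, diagonalizing $W_t$ shows that $\|\hat\phi_t\|\le\|\bar\phi_t\|$. The sequence $\bar\phi_t$ is a martingale, and
\[
\E\|\bar\phi_T\|^2=d'\mu^2-\E\operatorname{tr}\big(W_T+\mu^{-2}I\big)^{-1}\le\mu^4\,\E\operatorname{tr}W_T\le\mu^4N.
\]
Doob's inequality gives $\Prob(\max_{t\le T}\|\bar\phi_t\|\ge R/8)\le64\mu^4N/R^2\le1/64$.

The $\alpha$-posterior has covariance at most $\tau^2I$, and a standard Gaussian vector $Z$ satisfies $\Prob(\|Z\|\ge\sqrt{d'}+\sqrt{2x})\le e^{-x}$. So, with probability at least $63/64$, every draw has $\|\phi_t-\hat\phi_t\|<R/8$.

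Therefore, with probability at least $1/8-2/64\ge1/16$, we have $\phi_0\in\mathcal E$ and the real process plays $0$ in all rounds outside $\cT$. On this event its regret is at least $(T/2)(R/4)$. Hence some $\phi_0\in\mathcal E$ has expected regret at least $TR/128$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:scout}}\label{app:main}
\subsection{The posterior lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Define
\[
\cL(\theta)=\prod_{s<t}\frac{p_{a_s^\top\theta}(r_s)}{p_{a_s^\top\theta_0}(r_s)},\qquad Q(\theta)=c_1(1-\alpha)\sum_{s<t}\big(a_s^\top(\theta-\theta_0)\big)^2.
\]
By Assumption~\ref{ass:div}, the $s$-th factor of $\cL(\theta)^\alpha e^{Q(\theta)}$ has conditional mean at most one given the past and $a_s$. Thus $X=\int\cL^\alpha e^Q\,d\Pi$ satisfies $\E X\le1$. Let $\Pi'$ be $\Pi$ conditioned on $\cB_t$. Two applications of Jensen's inequality give
\[
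\int Q\,d\Pi_{t,\alpha}\le\log X-\log\int\cL^\alpha d\Pi\le(X-1)-\log\Pi(\cB_t)-\alpha\int\log\cL\,d\Pi'.
\]
For $\theta\in\cB_t$ we have $-\E\log\cL(\theta)\le t\epsilon_t^2$. Taking expectations yields $\E Q(\theta_t)\le2t\epsilon_t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\lambda=n^{-1/\beta}$, $c=c_1(1-\alpha)$ and $\cL(v)=\prod_{s\le n}p_v(r_s)/p_u(r_s)$. All integrals over $v$ are restricted to $[-S,S]$. Since $\E\cL(v)^\alpha\le e^{-cn|v-u|^\beta}$ and $\beta\ge1$, for $x\ge1$ we have
\[
\E\int_{|v-u|>x\lambda}\cL(v)^\alpha\,dv\le\frac{2\lambda}c\,e^{-cx}.
\]
Next, $\E\cL(v)\le1$ and $\E\cL(v)^{1/2}=(1-H^2(P_u,P_v)/2)^n$, so $\E(1-\cL(v)^{1/2})^2\le c_2n|v-u|^\beta$. Take $0<\rho\le\min\{1,S\}$ and an interval in $[-S,S]$ of length $\rho\lambda$ with $u$ as an endpoint. At each of its points, $\Prob(\cL(v)<1/4)\le4c_2\rho$. By Fubini's theorem and Markov's inequality, with probability at least $1-8c_2\rho$ we have $\cL\ge1/4$ on half of the interval. On that event $\int\cL^\alpha\,dv\ge\rho\lambda/8$. Consequently,
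\[
\Prob(|Y_n-u|>x\lambda)\le8c_2\rho+\frac{16}{c\rho}\,e^{-cx}.
\]
The choice $\rho=\min\{1,S\}e^{-cx/2}$ bounds this by $Ce^{-cx/2}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $L=\lceil\log_2(2d)\rceil$, and for $1\le\nu\le L$ let $\omega_\nu=2^{-\nu(1/2+1/\beta)}$. These numbers sum to less than one. Put $\Sigma=\sum_{\nu=1}^L2^{-\nu(1/\beta-1/2)}$. Draw $I=\nu$ with probability $\omega_\nu$, and $I=0$ with the remaining probability. For an integer $n$ chosen below, return
\[
y=Y_n+\mathbf 1\{I\ge1\}\,\frac{Y'_{2^In}-Y''_{2^{I-1}n}}{\omega_I},
\]
where the three draws use separate rewards and randomness. The expected number of plays is $n(1+\frac32\Sigma)$.

The expectation telescopes to $\E y=\E Y_{2^Ln}$. Since $\beta\le2$, Lemma~\ref{lem:one} gives $|\E y-u|\le n^{-1/\beta}d^{-1/2}\,\E W$. By the same lemma, $n^{1/\beta}|y-u|$ is stochastically dominated by
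\[
\Xi=W+\mathbf 1\{I\ge1\}\,\frac{2^{1-I/\beta}(W'+W'')}{\omega_I},
\]
where $W,W',W''$ are independent copies of the variable in that lemma and are independent of $I$. Since $\sum_\nu2^{-2\nu/\beta}/\omega_\nu=\Sigma$, the number $\kappa=(\E\Xi^2)^{1/2}$ satisfies $\E W\le\kappa\le C(1+\Sigma)^{1/2}$.

Take $n=\lceil(\kappa/\sigma)^\beta\rceil$ and $\zeta=\max\{1,\Xi/\kappa\}$. Then $\E\zeta^2\le2$, and the bias and tail requirements of Definition~\ref{def:probe} hold. As $\sigma\le S$, the cost requirement holds with $\Lambda=C(1+\Sigma)^{1/2+1/\beta}$. Finally, $\Sigma=L$ if $\beta=2$, and $\Sigma\le C$ if $\beta<2$.
\end{proof}

\subsection{One epoch of the scout}
Let $B$ and $U$ be the matrices with columns $b_l$ and $v_l$. The matrix $U^\top B$ is triangular, and its diagonal entries have absolute values $m_l=\max_a|a^\top v_l|>0$. If the columns of a $d\times d$ matrix $Z$ are actions, row $l$ of $U^\top Z$ has norm at most $\sqrt d\,m_l$. Hadamard's inequality gives $|\det Z|\le d^{d/2}|\det B|$. By the Cauchy--Binet formula, any $n\ge d$ actions satisfy
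\begin{equation}\label{eq:det}
\det\sum_{l=1}^nz_lz_l^\top\le\binom ndd^d\det(BB^\top)\le(en)^d\det(BB^\top).
\end{equation}
We also use the contraction principle~\cite[Theorem 4.4]{lt}. For fixed vectors $f_l$ in a normed space, independent uniform signs $\chi_l$, numbers $|\lambda_l|\le1$ and $x>0$, it states that
\begin{equation}\label{eq:kahane}
\Prob\Big(\Big\|\sum_l\lambda_l\chi_lf_l\Big\|>x\Big)\le2\,\Prob\Big(\Big\|\sum_l\chi_lf_l\Big\|>x\Big).
\end{equation}
Call an epoch \emph{accurate} if $|\hat\theta-\theta_0|_w\le1/20$.

\begin{lemma}\label{lem:design}
Given any history before an epoch, the epoch is inaccurate with probability at most $2^{-10}$.
\end{lemma}
\begin{proof}
\emph{Step 1: exchanges are rare.} In an exchange, appending $a$ multiplies $\det G$ by $1+\|a\|_{G^{-1}}^2/\sigma(a)^2\ge4$. The $2d+1$ numbers $\|x_l\|_{G^{-1}}^2$ of the enlarged list sum to $d$, so the deletion multiplies $\det G$ by more than $1/2$. Initially $G\succeq\sigma_0^{-2}BB^\top$, and always $G\preceq\sigma_j^{-2}\sum_lz_lz_l^\top$. By~\eqref{eq:det}, any run has at most $d(\log_2(6d)+2j)$ exchanges.

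Imagine running the loop for $M_j$ steps. Since $M$ is uniform and independent of this run, step $M+1$ is an exchange with probability at most $2^{-16}$.

\emph{Step 2: the perturbation is small.} Let $v$ and $a$ be the draws at step $M+1$, so that $v$ is a fresh perturbation for the list that is probed. We have $\E\|v\|_G^2\le2\gamma^2d$, and hence
\[
\Prob(\|v\|_G^2>K^2d/3)\le6\gamma^2/K^2\le2^{-16}.
\]
If $\|v\|_G^2\le K^2d/3$ and there is no exchange, then $a^\top v\le\|a\|_{G^{-1}}\|v\|_G\le K\sqrt d\,\sigma(a)\le w(a)$. In that case $J(\vartheta+v)=a^\top\vartheta+a^\top v\le J(\vartheta)+\delta_j$. Let $\pi$ be the conditional probability of $|v|_w>1$ given the list. Since $v$ is conditionally symmetric, \eqref{eq:test} gives
\begin{equation}\label{eq:pi}
\E\pi\le2(2^{-16}+2^{-16})=2^{-14}.
\end{equation}

\emph{Step 3: each fixed direction is estimated well.} Condition on the list and suppose that $\pi<3/32$. Put $f_l=\gamma G^{-1}x_l$, so that $\sum_l(a^\top f_l)^2=\gamma^2\|a\|_{G^{-1}}^2$ for every $a\in\cA$. Apply~\eqref{eq:kahane} conditionally on the envelopes, with vectors $\zeta_lf_l$ and coefficients $1/\zeta_l$. This gives $\Prob(|\sum_l\chi_lf_l|_w>1)\le2\pi<3/16$. By the Paley--Zygmund inequality, a nonzero sum with random signs exceeds half its standard deviation in absolute value with probability at least $3/16$. Hence
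\[
\gamma\|a\|_{G^{-1}}\le2w(a)\qquad\text{for all }a\in\cA.
\]
Let $\xi_l=(y_l-z_l^\top\theta_0)/\sigma(z_l)$ and $F=\gamma(\hat\theta-\theta_0)=\sum_l\xi_lf_l$. The list is fixed before the probes are run, so the $\xi_l$ are independent. They satisfy $\E\xi_l^2\le2$ and $\sum_{l=1}^{2d}(\E\xi_l)^2\le2$. Adding the variance and the squared bias gives
\[
\E(a^\top F)^2\le4\gamma^2\|a\|_{G^{-1}}^2\le16\,w(a)^2.
\]
Thus $\Prob(|a^\top F|\le6w(a))\ge1/2$ for each fixed $a$.

\emph{Step 4: all directions at once.} Let $F'=\sum_l\xi'_lf_l$ be an independent copy of $F$. If $|F|_w>8$, some $a$ has $|a^\top F|>8w(a)$. Step 3, applied to $F'$ and this $a$, shows that $|F-F'|_w>2$ with conditional probability at least $1/2$. Moreover, $F-F'$ has the law of $\sum_l\chi_l(\xi_l-\xi'_l)f_l$. By the triangle inequality,
\[
\Prob(|F|_w>8)\le2\,\Prob(|F-F'|_w>2)\le4\,\Prob\Big(\Big|\sum_l\chi_l\xi_lf_l\Big|_w>1\Big).
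\]
By Definition~\ref{def:probe}, we may couple $\xi_l$ and $\zeta_l$ so that $|\xi_l|\le\zeta_l$, independently across $l$ and of the signs. Then~\eqref{eq:kahane}, with coefficients $\xi_l/\zeta_l$, bounds the right side by $8\pi$.

If instead $\pi\ge3/32$, then $11\pi\ge1$. So $\Prob(|F|_w>8)\le11\pi$ for every list. Since $8/\gamma=1/20$, the lemma follows from~\eqref{eq:pi}.
\end{proof}

\subsection{Backtracking}
Suppose that $|\theta-\vartheta|_w\le\rho\le1$ at a node $(\vartheta,j)$. Every action satisfies $a^\top\theta\le J(\vartheta)-\Delta_\vartheta(a)+\rho w(a)\le J(\vartheta)+\rho\delta_j$, while $a(\vartheta)^\top\theta\ge J(\vartheta)-\rho\delta_j$. Hence $|J(\theta)-J(\vartheta)|\le\rho\delta_j$, and
\begin{equation}\label{eq:stable}
|\Delta_\theta(a)-\Delta_\vartheta(a)|\le2\rho\,w(a)\qquad\text{for all }a\in\cA.
\end{equation}
With $\rho=1/4$, this shows that the weight $w'$ of any newly pushed node satisfies
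\begin{equation}\label{eq:child}
w'\ge\tfrac12(\delta_j+\Delta_{\hat\theta})\ge w/4.
\end{equation}

For the analysis, give each node a \emph{debt}. The root has debt $0$. A child of a node with debt $q$ has debt $\max\{q-1,0\}$ if it was pushed by an accurate epoch, and debt $q+1$ otherwise. Let $j_s$ and $q_s$ be the depth and debt of the top node at the start of epoch $s$, in an infinite run.

\begin{lemma}\label{lem:walk}
At a node with debt $q$, we have $\Delta(a)\le2\cdot4^qw(a)$ for all $a\in\cA$. Moreover, for every $j\ge0$,
\[
\E\sum_{s\ge1}4^{q_s}\mathbf 1\{j_s=j\}\le26.
\]
\end{lemma}
\begin{proof}
Call a node \emph{sound} if it is the root or was pushed by an accurate epoch. Every sound node satisfies $|\theta_0-\vartheta|_w\le1/5$. At the root this holds because $w\equiv5S$, and elsewhere it follows from accuracy and~\eqref{eq:child}. By~\eqref{eq:stable}, sound nodes have $\Delta\le2w$. For the other nodes, the first claim follows by induction from~\eqref{eq:child}.

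An accurate epoch at a sound node pushes, because $1/5+1/20=1/4$. So an accurate epoch either pushes, or pops a node that is not sound. Put $h_s=j_s-2q_s$. We record three facts.
\begin{itemize}
\item Every epoch changes $q_s$ by at most $1$ and $h_s$ by at most $3$.
\item After an accurate epoch, $q_{s+1}=\max\{q_s-1,0\}$ and $h_{s+1}\ge h_s+1$.
\item If $q_s=0$, the top node is sound, and an accurate epoch gives $h_{s+1}=h_s+1$.
\end{itemize}

Fix $j$, and let $\psi(h)=2^{-|h-j|}$ and $\Psi(h)=\sum_{i\ge h}\psi(i)\in[0,3]$. An accurate epoch lowers $\Psi(h_s)$ by at least $\psi(h_s)$. An inaccurate one raises it by at most $(2+4+8)\psi(h_s)$. By Lemma~\ref{lem:design}, the conditional expected decrease is at least $\psi(h_s)/2$. Therefore $\sum_s\E\psi(h_s)\le6$.

Now let $X_s=32^{q_s}\psi(h_s)$. An inaccurate epoch multiplies $X_s$ by at most $256$. An accurate epoch gives $X_{s+1}\le X_s/4$ if $q_s\ge1$, and $X_{s+1}\le2\psi(h_s)$ if $q_s=0$. By Lemma~\ref{lem:design} again,
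\[
\E X_{s+1}\le\tfrac12\E X_s+2\,\E\psi(h_s).
\]
Since $X_1\le1$, summing over $s$ gives $\sum_s\E X_s\le2(1+12)=26$. When $j_s=j$ we have $\psi(h_s)=4^{-q_s}$, so $X_s\ge4^{q_s}$.
\end{proof}

\subsection{The regret bounds}
\begin{proof}[Proof of Theorem~\ref{thm:scout}]
Consider an epoch at depth $j$ with debt $q$. If $i(a)\ge1$, then $w(a)<2\delta_{i(a)}$. If $i(a)=0$, then $\Delta(a)\le2S\le\delta_0$. In both cases, Lemma~\ref{lem:walk} gives $\Delta(a)\le4^{q+1}\delta_{i(a)}$.

The sequence $\delta_in_i$ is geometric with ratio $2^{\beta-1}\ge1$. So, given the past, the $2d$ probes add at most $8d\,4^q\delta_jn_j$ to the expected sum of gaps. Since $w(a(\vartheta))=\delta_j$ and $n_j\ge1$, the exploitation step adds at most $4d\,4^q\delta_jn_j$.

Let $j^*=\min\{j:dn_j\ge T\}$. An epoch at depth $j^*$ lasts at least $T$ rounds, so no deeper epoch starts within the first $T$ rounds. Including the initial plays, Lemma~\ref{lem:walk} gives
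\begin{equation}\label{eq:sum}
\E\sum_{t=1}^T\Delta(a_t)\le2S\min\{d,T\}+312\,d\sum_{j=0}^{j^*}\delta_jn_j.
\end{equation}
The first term is at most $2\Lambda d^{1/\beta}T^{1-1/\beta}$. Since $n_j\ge2^j$, we also have $j^*\le\log_2(2T)$.

If $\beta=1$, then $\delta_jn_j=K\Lambda\sqrt d$ for every $j$, and the claim follows. Let $\beta>1$. From $dn_{j^*}\ge T$ we get
\[
\delta_{j^*}T\le K\Lambda\,d^{1/2+1/\beta}T^{1-1/\beta}.
\]
If $j^*=0$, the sum of gaps is at most $2ST\le\delta_0T$. If $j^*\ge1$, then $dn_{j^*}<2^\beta T$, and the last term of~\eqref{eq:sum} is at most $C_\beta\delta_{j^*}T$. This proves the regret bound.

Initialization takes $2d$ oracle calls, and an epoch at depth $j$ takes at most $M_j+3$. By Lemma~\ref{lem:walk}, the expected total is at most $2d+26\sum_{j\le j^*}(M_j+3)=O(d\log^2(2dT))$. The values of $\Lambda$ come from Lemma~\ref{lem:probe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
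The schedule is deterministic and the scout uses only its own rewards. Its actions therefore have the same law as in a run on its own. By Theorem~\ref{thm:scout}, the scouting rounds contribute at most $C\Lambda d\sqrt T$ to $\E\sum_t\Delta(a_t)$.

Let $t_0$ be the $d$-th scouting round, or $T$ if there is no such round in $[T]$. The condition on $\cT$ gives $t_0\le\min\{kd,T\}\le\sqrt{kdT}$. So the rounds up to $t_0$ contribute at most $2\Lambda\sqrt{kdT}$.

For the remaining rounds $t\notin\cT$ we use~\eqref{eq:decomp}, in which $n\ge t/k$. Let $V_t=\sum_{s<t}a_sa_s^\top$. Lemma~\ref{lem:contract} says that $\E\|e_t\|_{V_t}^2\le Ct\epsilon_t^2$. Theorem~\ref{thm:scout} and the Cauchy--Schwarz inequality give
\[
\E\,{\rm(I)}\le C\Lambda d\sqrt{k/t},\qquad\E\,{\rm(II)}\le\big(\E\|e_t\|_{V_t}^2/n\big)^{1/2}\le C\sqrt k\,\epsilon_t.
\]
Summing over $t$ produces the last two terms of the theorem.

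For $t>t_0$ the basis has been played, so $V_t\succeq BB^\top$. Put $\ell_t=\min\{1,\|a_t\|_{V_t^{-1}}^2\}$. Using $\min\{1,x\}\le2\log(1+x)$ and~\eqref{eq:det},
\[
\sum_{t_0<t\le T}\ell_t\le2\sum_{t_0<t\le T}\log\frac{\det V_{t+1}}{\det V_t}\le2d\log(eT).
\]
Also, ${\rm(III)}\le\ell_t^{1/2}\big(4S^2+\|e_t\|_{V_t}^2\big)^{1/2}$. By the Cauchy--Schwarz inequality and $t\epsilon_t^2\ge1$, the expected sum of the terms (III) is at most
\[
\big(2d\log(eT)\big)^{1/2}\Big(\sum_{t=1}^T(4S^2+Ct\epsilon_t^2)\Big)^{1/2}\le C\Big(d\log(eT)\sum_{t=1}^Tt\epsilon_t^2\Big)^{1/2}.
\]
Adding the contributions and multiplying by $C_g$ proves the bound. Lemma~\ref{lem:probe} gives $\Lambda\le C\log(2d)$.
\end{proof}

\section{Verifying assumptions for the exponential family}\label{app:exp}
We begin with two observations that serve both examples. First, suppose that $\KL(P_u\|P_v)\le\tilde C(u-v)^2$ for $|u-v|\le1$. Since $H^2\le\min\{2,\KL\}$, the Hellinger bound in Assumption~\ref{ass:div} holds with $\beta=2$ and $c_2=\max\{2,\tilde C\}$. Applying~\eqref{eq:prior} with $\rho=t^{-1/2}$ gives Assumption~\ref{ass:prior} with $t\epsilon_t^2=O(d\log(2dt))$.

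Second, a smooth link makes debiasing unnecessary.

\begin{lemma}\label{lem:smooth}
Suppose that, on $[-S,S]$, the derivative $g'$ is Lipschitz and at least $m>0$, and the fourth central moments of $P_u$ are bounded. Then there is a probe family with exponent $2$ whose constant does not depend on $d$.
\end{lemma}
\begin{proof}
Let $f$ equal $g^{-1}$ on $g([-S,S])$, and extend it affinely with matching slopes. Both $f$ and $f'$ are Lipschitz. Return $y=f(\bar r)$, where $\bar r$ is the mean of $n$ rewards. The moment bound and Taylor's theorem give $\E(y-u)^4\le C'/n^2$ and $|\E y-u|\le C'/n$, where $C'$ depends only on the family and $S$.

Take $n=\lceil C''/\sigma^2\rceil$ with $C''\ge\max\{\sqrt{C'},C'S\}$. Then $\E(y-u)^4\le\sigma^4$, and the bias is at most $\sigma^2/S\le\sigma/\sqrt d$. By Markov's inequality, the envelope with $\Prob(\zeta>x)=x^{-4}$ for $x\ge1$ is valid, and it has $\E\zeta^2=2$.
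\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The bounds on $A''$ give $\KL(P_u\|P_v)\le C_g(u-v)^2/2$ and
\[
D_\alpha(P_v\|P_u)=\frac{\alpha A(v)+(1-\alpha)A(u)-A(\alpha v+(1-\alpha)u)}{1-\alpha}\ge\frac{\alpha m}2(u-v)^2.
\]
By the first observation, all assumptions of Theorem~\ref{thm:main} hold. The function $A$ is smooth in a neighbourhood of $[-S,S]$, and its derivatives are the cumulants of $P_u$, so Lemma~\ref{lem:smooth} applies. This gives~\eqref{eq:rate} with $\Lambda=O(1)$. For the sparse schedule, set $k=\log(eT)$.
\end{proof}

\section{Verifying assumptions for the sub-Gaussian family}
\begin{proof}[Proof of Corollary~\ref{cor:sg}]
The R\'enyi bound follows from H\"older's inequality, as in~\cite{jpbm}. For every $\lambda\in\R$,
\[
\int p_v^\alpha p_u^{1-\alpha}\le\big(\E_ve^{-(1-\alpha)\lambda r}\big)^\alpha\big(\E_ue^{\alpha\lambda r}\big)^{1-\alpha}\le\exp\Big(\alpha(1-\alpha)\big[\tfrac12\lambda^2-\lambda(g(v)-g(u))\big]\Big).
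\]
Taking $\lambda=g(v)-g(u)$ gives $D_\alpha(P_v\|P_u)\ge\alpha m^2(u-v)^2/2$. The first observation of Appendix~\ref{app:exp} supplies the remaining assumptions, and Theorem~\ref{thm:main} gives the first claim. If $g'$ is Lipschitz, Lemma~\ref{lem:smooth} gives $\Lambda=O(1)$, and~\eqref{eq:rate} with $k=\log(eT)$ gives the second.
\end{proof}

\end{document}
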